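# A Short Proof of the Error Bounds for Control Variate Diagnostics

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of London and Joachims' guarantees for detecting two faults in logged bandit feedback: (1) insufficient support; (2) propensities made incorrect by downstream filtering. The proof studies one family of target policies, those that are uniform on a subset of the actions. Every false positive and false negative bound then follows by substitution into a single inequality. For filtering, the argument also yields a stronger false negative bound, valid for a wider range of tolerances.

Additional Key Words and Phrases: off-policy evaluation, importance weights, concentration inequalities

## 1 INTRODUCTION

Offline evaluation by *inverse propensity scoring* relies on a log in which every action could have been selected and every propensity is recorded correctly. A deployed system can violate either condition unnoticed, so it is useful to test the log before relying on it.

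London and Joachims [6] analyze two such tests. Their main result, stated as Propositions 1–4 of [6], quantifies how each fault shifts an average of importance weights, and shows that both tests have exponentially small error rates. Their proof treats the two tests separately, and further divides the second into filtered and unfiltered actions.

We prove all four propositions together by *pooling* actions. The statistic of the first test is the average of the per-action statistics of the second. Moreover, a log that passes the second test also passes it after averaging over any subset of the actions. It therefore suffices to understand one subset average. The resulting argument takes about a page, including the concentration estimate, and uses no result from [6].

## 2 PRELIMINARIES

Let $\mathcal A$ be a set of $K$ actions. The log $S$ consists of $n$ i.i.d. records $(x_i,a_i,p_i)$; rewards play no role. Given the *context* $x_i$, the *action* $a_i$ is drawn from the true *logging policy* $\pi_0(\cdot\mid x_i)$. The recorded *propensity* is $p_i=p(a_i\mid x_i)$, where $p(\cdot\mid x)$ is a distribution that is positive wherever $\pi_0(\cdot\mid x)$ is. We distinguish two properties of a log:

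1. **Full support**: $\pi_0$ is positive everywhere.
2. **Accurate propensities**: $p=\pi_0$.

With the convention $0/0=0$, we write
$$\rho(a,x)\triangleq\frac{\pi_0(a\mid x)}{p(a\mid x)},\qquad \kappa\triangleq\inf\{p(a\mid x): p(a\mid x)>0\},$$
where the infimum is over contexts and actions. This $\kappa$ agrees with both definitions used in [6]. It is the infimum of $\pi_0$ on its support when propensities are accurate, and the infimum of $p$ in the filtering model.

## 3 CONTROL VARIATES

The *control variate* of a target policy $\pi$ is $CV(\pi,S)\triangleq\frac1n\sum_i\pi(a_i\mid x_i)/p_i$ [8]. For a fixed nonempty $T\subseteq\mathcal A$, let $CV_T$ be the control variate of the uniform policy on $T$, and let $\mu_T$ be its mean. We abbreviate the subscript $\{a\}$ to $a$. In the terminology of [6], $CV_{\mathcal A}$ is the "Uniform" statistic and $CV_a$ is the "Always-Pick-A" statistic. By definition,
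$$CV_T=\frac1{n|T|}\sum_{i=1}^n\frac{\mathbb 1\{a_i\in T\}}{p_i}=\frac1{|T|}\sum_{a\in T}CV_a. \tag{1}$$
Given $x$, action $a$ occurs with probability $\pi_0(a\mid x)$ and has weight $1/p(a\mid x)$, so
$$\mu_T=\frac1{|T|}\sum_{a\in T}\mathbb E_x[\rho(a,x)]. \tag{2}$$

Tests of this kind predate [6]. Li et al. [5] check propensities with arithmetic and harmonic means, and suggest Hoeffding's inequality [2] for assessing significance. Lefortier et al. [4] use the average importance weight as a sanity check. Closest to the analysis of [6] is that of Sachdeva et al. [7], who show that the expected weight falls short of one by the target policy's unsupported mass, and give a Hoeffding bound for estimating it. Their identity contains Proposition 1 below, and Equation 2 is the same standard calculation with $p$ allowed to differ from $\pi_0$. Since they assume accurate propensities, their results do not cover filtering. The only earlier proof of the full result that we know of is the one in [6].

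## 4 SUMMARY OF THEORETICAL CONTRIBUTIONS

Our Propositions 1–4 contain those of [6] with the same numbers, under the same hypotheses. The statements about means follow from the values of $\rho$. The error bounds follow from one inequality (Lemma A): the probability that $CV_T$ lands in an interval at distance $d$ from its mean is at most $\exp(-2\kappa^2|T|^2d^2n)$.

This removes three parts of the original argument.

- The separate expectation calculations for the two tests are replaced by Equation 2.
- The five separate applications of Hoeffding's inequality are replaced by one derivation. The factor $|T|$ accounts for the different ranges of the weights, and working with intervals accounts for both tail directions.
- The filtering analysis no longer needs the two-case auxiliary lemma, the Fréchet inequality, or the subsequent reduction of a minimum of exponentials. We average the acceptance condition over the filtered actions or over their complement.

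The last change also strengthens the result, because the size of the pooled set enters the exponent.

The concentration mechanism is the same as in [6], and is due to Hoeffding. Some estimate of this strength is unavoidable. With two equally likely actions, Proposition 4 says that the fraction of heads in $n$ fair coin flips deviates from $1/2$ by more than $u$ with probability at most $4e^{-2u^2n}$. Whereas [6] cites the estimate, we include its proof. The statements are in Appendices A–C, and the proofs are in Appendix D.

## 5 CONCLUSIONS AND FUTURE WORK

The guarantees for both diagnostics are instances of one bound on subset averages. That bound makes no assumption about how $p$ differs from $\pi_0$, so it applies to any other fault that moves some $\mu_T$ away from one. Faults that preserve these means, such as the confounding studied by Jeunen and London [3], call for different tests. It would also be useful to have finite-sample guarantees for the bootstrap variants that [6] evaluates empirically.

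## REFERENCES

[1] S. Boucheron, G. Lugosi, and P. Massart. 2013. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

[2] W. Hoeffding. 1963. Probability Inequalities for Sums of Bounded Random Variables. *Journal of the American Statistical Association* 58 (1963), 13–30.

[3] O. Jeunen and B. London. 2023. Offline Recommender System Evaluation under Unobserved Confounding. In *CONSEQUENCES Workshop at RecSys*. arXiv:2309.04222.

[4] D. Lefortier, A. Swaminathan, X. Gu, T. Joachims, and M. de Rijke. 2016. Large-scale Validation of Counterfactual Learning Methods: A Test-Bed. arXiv:1612.00367.

[5] L. Li, S. Chen, J. Kleban, and A. Gupta. 2015. Counterfactual Estimation and Optimization of Click Metrics in Search Engines: A Case Study. In *International Conference on World Wide Web*. Earlier version: arXiv:1403.1891.

[6] B. London and T. Joachims. 2022. Control Variate Diagnostics for Detecting Problems in Logged Bandit Feedback. In *CONSEQUENCES+REVEAL Workshop at RecSys*.

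[7] N. Sachdeva, Y. Su, and T. Joachims. 2020. Off-policy Bandits with Deficient Support. In *Knowledge Discovery and Data Mining*. arXiv:2006.09438.

[8] A. Swaminathan and T. Joachims. 2015. The Self-Normalized Estimator for Counterfactual Learning. In *Neural Information Processing Systems*.

## A FINITE SAMPLES

A record contains only one action, so its total weight over any set $T$ is at most $1/\kappa$, just as for a single action. This is why pooling gains a factor of $|T|$ in the following bound.

**Lemma A.** *Suppose $\kappa>0$, and fix a nonempty $T\subseteq\mathcal A$. For any interval $I$ at distance at least $d\ge0$ from $\mu_T$,*
$$\Pr_S\{CV_T\in I\}\le\exp\left(-2\kappa^2|T|^2d^2n\right).$$

Below, the *tolerance* $\tau>0$ is chosen before seeing the data. The *false positive rate* (FPR) is the probability of flagging a sound log, and the *false negative rate* (FNR) is the probability of passing a faulty one.

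## B DETECTING INSUFFICIENT SUPPORT

In this appendix, propensities are accurate. Actions that cannot be selected contribute no weight, which lowers the mean.

**Proposition 1.** *If $p=\pi_0$ and the support of $\pi_0(\cdot\mid x)$ has expected size at most $B<K$, then $\mu_{\mathcal A}\le B/K<1$.*

**Diagnostic 1** (Uniform [6])**.** *Flag the log when $CV_{\mathcal A}<1-\tau$.*

**Proposition 2.** *Suppose $p=\pi_0$.*

- **FPR**: *Under full support,*
$$\Pr_S\{CV_{\mathcal A}<1-\tau\}\le\exp\left(-2\kappa^2K^2\tau^2n\right).$$
- **FNR**: *Under the hypotheses of Proposition 1, for $\tau<1-B/K$,*
$$\Pr_S\{CV_{\mathcal A}\ge1-\tau\}\le\exp\left(-2\kappa^2(K-B-\tau K)^2n\right).$$

## C DETECTING INCORRECT PROPENSITIES

In the *filtering model* of [6], $p$ is positive everywhere and $\kappa>0$. The actions are partitioned into nonempty sets $\mathcal B$ ("bad") and $\mathcal G$ ("good"). On a set $F$ of contexts with probability at least $\epsilon\in(0,1]$, the bad actions are removed:
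$$\pi_0(a\mid x)=\frac{\mathbb 1\{a\in\mathcal G\}\,p(a\mid x)}{1-\sum_{b\in\mathcal B}p(b\mid x)},\qquad x\in F. \tag{3}$$
Outside $F$, we have $\pi_0=p$. Define
$$\eta\triangleq\frac{|\mathcal B|}{\kappa^{-1}-|\mathcal B|},\qquad\text{so that}\qquad 1+\eta=\frac1{1-\kappa|\mathcal B|}.$$
Since $0<\kappa|\mathcal B|\le|\mathcal B|/K<1$, the number $\eta$ is positive and finite.

**Proposition 3.** *In the filtering model, $\mu_T\le1-\epsilon$ for every nonempty $T\subseteq\mathcal B$, and $\mu_T\ge1+\epsilon\eta$ for every nonempty $T\subseteq\mathcal G$.*

Taking $T=\{a\}$ gives the statement in [6].

**Diagnostic 2** (Always-Pick-A [6])**.** *Flag the log when $|CV_a-1|>\tau$ for at least one action $a$.*

**Proposition 4.**

- **FPR**: *Under full support and accurate propensities,*
$$\Pr_S\{\exists a,\ |CV_a-1|>\tau\}\le2K\exp\left(-2\kappa^2\tau^2n\right).$$
- **FNR**: *In the filtering model, let $\tau<\max\{\epsilon,\epsilon\eta\}$ and $\Gamma\triangleq\max\{|\mathcal B|(\epsilon-\tau),\ |\mathcal G|(\epsilon\eta-\tau)\}$. Then*
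$$\Pr_S\{\forall a,\ |CV_a-1|\le\tau\}\le\exp\left(-2\kappa^2\Gamma^2n\right)\le\exp\left(-2\kappa^2(\max\{\epsilon,\epsilon\eta\}-\tau)^2n\right).$$

The last expression is the bound of [6], which is stated there for $\tau<\min\{\epsilon,\epsilon\eta\}$. To see the gain from pooling, let $p$ be uniform and let half of the actions be bad, so that $\kappa=1/K$ and $\eta=1$. The earlier FNR bound is $\exp(-2(\epsilon-\tau)^2n/K^2)$. The pooled bound, for the same diagnostic, is $\exp(-(\epsilon-\tau)^2n/2)$, regardless of the number of actions.

## D DEFERRED PROOFS

### D.1 Proof of Lemma A

We use the standard reweighting proof of Hoeffding's bound (see [1, Lemma 2.2]). The case $d=0$ is trivial. Otherwise, $I$ lies on one side of $\mu_T$, so there is a sign $s\in\{\pm1\}$ with $s(v-\mu_T)\ge d$ for all $v\in I$. The variables
$$Y_i\triangleq s\kappa\left(\frac{\mathbb 1\{a_i\in T\}}{p_i}-|T|\mu_T\right)$$
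are i.i.d., have mean zero, and lie in an interval of length one. By Equation 1, $CV_T\in I$ implies $\sum_iY_i\ge nt$, where $t\triangleq\kappa|T|d$.

Let $\psi(\lambda)\triangleq\log\mathbb E[e^{\lambda Y_1}]$. As $Y_1$ is bounded, we may differentiate under the expectation. This gives $\psi(0)=\psi'(0)=0$, and shows that $\psi''(\lambda)$ is the variance of $Y_1$ after its law is reweighted by $e^{\lambda Y_1-\psi(\lambda)}$. That variance is at most the mean squared distance to the midpoint of the unit interval containing $Y_1$, hence at most $1/4$. Thus $\psi(\lambda)\le\lambda^2/8$, and Markov's inequality with $\lambda=4t$ gives
$$\Pr_S\Big\{\sum_iY_i\ge nt\Big\}\le e^{n(\psi(4t)-4t^2)}\le e^{-2t^2n}.\qquad\square$$

### D.2 Proof of Propositions 1–4

*Means.* If $p=\pi_0$, then $\rho(\cdot,x)$ is the indicator of the support of $\pi_0(\cdot\mid x)$. Equation 2 therefore gives Proposition 1, and gives $\mu_T=1$ for all $T$ under full support.

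In the filtering model, $\rho=1$ outside $F$. On $F$, Equation 3 shows that $\rho=0$ for bad actions, and that $\rho\ge1/(1-\kappa|\mathcal B|)=1+\eta$ for good actions. Since $F$ has probability at least $\epsilon$, Equation 2 gives Proposition 3.

*Error rates.* The bounds are trivial if $\kappa=0$, so assume $\kappa>0$. In each row below, the error implies $CV_T\in I$. In the last two rows, this is because $CV_T$ is an average of numbers $CV_a$ that all lie in $[1-\tau,1+\tau]$.

| Error | $T$ | $I$ | $\mu_T$ | $d$ |
|---|---|---|---|---|
| Diagnostic 1, false positive | $\mathcal A$ | $(-\infty,1-\tau)$ | $1$ | $\tau$ |
| Diagnostic 1, false negative | $\mathcal A$ | $[1-\tau,\infty)$ | $\le B/K$ | $1-\tau-B/K$ |
| Diagnostic 2, false positive at $a$ | $\{a\}$ | $(-\infty,1-\tau)$ or $(1+\tau,\infty)$ | $1$ | $\tau$ |
| Diagnostic 2, false negative | $\mathcal B$ | $[1-\tau,1+\tau]$ | $\le1-\epsilon$ | $\epsilon-\tau$ |
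| Diagnostic 2, false negative | $\mathcal G$ | $[1-\tau,1+\tau]$ | $\ge1+\epsilon\eta$ | $\epsilon\eta-\tau$ |

Now apply Lemma A. The first two rows give Proposition 2. Summing the third row over its $2K$ events gives the FPR in Proposition 4. Finally, $\Gamma\ge\max\{\epsilon,\epsilon\eta\}-\tau>0$, because $|\mathcal B|,|\mathcal G|\ge1$. One of the last two rows has $|T|d=\Gamma$, and that row gives the FNR. $\square$
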